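# Sharp Long-Horizon Exploration Thresholds for Infinite-Sample MPPI on Hyperbolic Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much exploration model predictive path integral (MPPI) control needs for closed-loop stability. The setting is a linear quadratic (LQ) problem with the Riccati terminal weight, the shifted warm start, and infinitely many samples. Ito, Honda, and Wasa proved that an exponentially unstable plant stays unstable below one level of exploration and is stabilized above another. Their theorem does not locate either level or describe the range between them. For sampling noise that is i.i.d. along a horizon of length $T$, we show that a variance of order $(\log T/T)^2$ suffices for every stabilizable and detectable problem. If the plant is unstable and hyperbolic, meaning that no pole lies on the unit circle, both levels have the exact order $T^{2\nu-2}a^{-2T}$. Here $a$ is the smallest modulus of an unstable pole, and $\nu$ is the largest size of a Jordan block of that modulus. If only one block has this modulus and size, the levels coincide for all long horizons, and we give their leading constant. Examples show that neither assumption can be dropped. For unstable hyperbolic plants we also obtain the exact order of the best effective sample size, measured at an optimal warm start, that is compatible with stability. It is exponentially small when the unstable poles differ in modulus, whereas exploring mainly the last input keeps it bounded away from zero.

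## 1. Introduction

How much must a sampling-based controller explore in order to stabilize a plant? MPPI (Williams et al., 2018) perturbs a stored control sequence with Gaussian noise, averages the perturbed sequences according to their costs, and stores the shifted average for the next step. Ito et al. (2026) showed that the covariance of this noise acts as a feedback gain. Their main theorem concerns LQ problems with infinitely many samples and a covariance $\eta\Sigma_0$. It states that an exponentially unstable plant has levels $0<\eta_1\le\eta_2$ such that the loop is unstable for $\eta<\eta_1$ and stable for $\eta>\eta_2$.

That theorem follows by continuity from the limits $\eta\to0$ and $\eta\to\infty$. It therefore gives no information on the size of the levels or on whether they can be taken equal. *Where is the threshold, and which part of the plant sets it?* We answer this for long horizons in the same setting. For a hyperbolic plant, the threshold is set by the slowest unstable pole.

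The first contribution is an explicit stability condition for sampling noise that is i.i.d. along the horizon (Theorem 1). It holds without any assumption on the poles and shows that a variance of order $(\log T/T)^2$ suffices. Thus any fixed variance and temperature become stabilizing once the horizon is long enough.

The second contribution, and the main result, locates the threshold (Theorem 2). For a hyperbolic plant with $r\ge1$ unstable poles and the same noise, stability at long horizons is decided, up to an arbitrarily small margin, by an explicit $r\times r$ matrix. This gives the exact order of both levels. When a single Jordan block dominates, the stabilizing variances form exactly a half-line, and we compute its endpoint asymptotically. The lower bound on the threshold also holds for plants with poles on the unit circle and for a broad class of correlated noises.

The third contribution measures the conflict between stability and sample efficiency identified by Ito et al. For unstable hyperbolic plants and this class of noises, we find the exact order of the best effective sample size (ESS) that stability allows (Corollary 3). Over all covariances, and for every exponentially unstable plant, the best normalized ESS stays away from both zero and one, uniformly in the horizon (Theorem 4). In both statements the ESS is measured at an optimal warm start.

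**Notation.** We write $|x|$ for the Euclidean norm and $|x|_X^2:=x^*Xx$. For a matrix, $\|X\|$ is the spectral norm, $\rho(X)$ the spectral radius, $\sigma_i(X)$ the $i$th largest singular value, and $\operatorname{eig}_i(X)$ the $i$th largest eigenvalue when the spectrum is real. The symbol $A^T$ is a power and $A^\top$ a transpose. Constants $c,c'>0$ may change between occurrences and never depend on $T$ or $\eta$. As $T\to\infty$, $f\asymp g$ means $cg\le f\le c'g$, and $f\sim g$ means $f/g\to1$.

## 2. Related Work

The closest work is Ito et al. (2026), from which we take the closed-loop model and the ESS formula. Yan (2026) extends their instability statement to bounded families of warm-start gains and designs such gains by a linear matrix inequality at a fixed horizon. Yoon and Kim (2026) prove practical stability with finitely many samples under a small-gain condition that holds at low temperature. Lei et al. (2026) prove practical recurrence for nonlinear plants with a prescribed prior, also at low temperature. None of these results gives the order of the threshold.

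A second line of work concerns a single update. Yi et al. (2024) shape the covariance to speed it up. Pan et al. (2026) show that open-loop sampling of an unstable plant can require exponentially many samples to find a cheap trajectory, and they remedy this by sampling with feedback. Agapiou et al. (2017) analyze the cost of Gaussian importance sampling. Our ESS results instead impose stability of the repeated updates as a constraint.

A third line concerns deterministic model predictive control. Liao-McPherson et al. (2022) bound the number of optimizer iterations needed for stability. Grimm et al. (2005) and Grüne and Rantzer (2008) obtain guarantees for long horizons by showing that little cost remains at the end of an optimal plan. The proof of Theorem 1 adapts this idea to the suboptimal plans of MPPI. It also uses a discrete form of a classical integral inequality for energy decay (Komornik, 1994).

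## 3. Preliminary

Consider the plant $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. A control sequence $U=(u_0,\dots,u_{T-1})\in\mathbb R^d$, $d=mT$, applied from $x_0=x$ has the cost

$$J(x,U)=\sum_{\tau=0}^{T-1}\ell(x_\tau,u_\tau)+|x_T|_P^2,\qquad \ell(x,u)=|x|_Q^2+|u|_R^2 .$$

Throughout, $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable, $(A,Q)$ is detectable, and $P$ is the stabilizing solution of the discrete algebraic Riccati equation. Put

$$D=R+B^\top PB,\quad K=D^{-1}B^\top PA,\quad A_c=A-BK,\quad \bar K=D^{1/2}K,\quad \bar B=BD^{-1/2}.$$

Then $\rho(A_c)<1$, and the Riccati equation gives the standard identity

$$\ell(x,u)+|Ax+Bu|_P^2=|x|_P^2+|u+Kx|_D^2. \tag{1}$$

Let $v(x,U)\in\mathbb R^d$ have the blocks $v_\tau=D^{1/2}(u_\tau+Kx_\tau)$. Then

$$J(x,U)=|x|_P^2+|v(x,U)|^2,\qquad x_{\tau+1}=A_cx_\tau+\bar Bv_\tau. \tag{2}$$

The matrix $V=\partial v/\partial U$ is block lower triangular with diagonal blocks $D^{1/2}$. We write $\frac12\nabla_UJ=V^\top v=MU+Nx$, where $M=V^\top V$.

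**MPPI.** Given a stored sequence $\mu$, MPPI samples from $\mathcal N(\mu,\Sigma)$ and uses the weights $e^{-J(x,U)/\lambda}$, with a fixed temperature $\lambda>0$. Let $\alpha=2/\lambda$. With infinitely many samples, the weighted mean minimizes $J(x,U)+\alpha^{-1}|U-\mu|^2_{\Sigma^{-1}}$. With the shift $SU=(u_1,\dots,u_{T-1},0)$, the closed loop is therefore

$$U_t=\mu_t-\alpha\Sigma V^\top v(x_t,U_t),\qquad x_{t+1}=Ax_t+B(U_t)_0,\qquad \mu_{t+1}=SU_t. \tag{3}$$

Let $\mathcal A(\Sigma)$ be the matrix of the map $(x_t,\mu_t)\mapsto(x_{t+1},\mu_{t+1})$. It is defined and continuous for all $\Sigma\succeq0$. The loop is *stable* if $\rho(\mathcal A)<1$ and *unstable* if $\rho(\mathcal A)>1$.

**Thresholds and sample efficiency.** Fix a shape $\Sigma_0\succ0$ for each $T$, and let $\Sigma=\eta\Sigma_0$. The shape is *white* if $\Sigma_0=I_T\otimes\Sigma_u$ with a fixed $\Sigma_u\succ0$, as in standard MPPI. Define

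$$\eta_-(T)=\inf\{\eta>0:\rho(\mathcal A)<1\},\qquad \eta_+(T)=\sup\{\eta>0:\rho(\mathcal A)\ge1\},$$

with $\sup\emptyset=0$. Theorem 2 of Ito et al. (2026) gives $0<\eta_-\le\eta_+<\infty$ when $\rho(A)>1$.

Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $\hat S=\alpha V\Sigma V^\top$, which are also those of $\alpha\Sigma^{1/2}M\Sigma^{1/2}$. By Proposition 3 of Ito et al. (2026), the large-sample limit of the normalized ESS is at most

$$\operatorname{ess}(\Sigma):=\prod_{i=1}^d\varphi(s_i),\qquad \varphi(s)=\frac{\sqrt{1+2s}}{1+s},$$

with equality exactly when $\mu$ minimizes $J(x,\cdot)$. All ESS statements below concern this quantity. The function $\varphi$ is decreasing on $[0,\infty)$.

## 4. Exploration Thresholds and Sample Efficiency for LQ Problems

### 4.1. A bound for every plant

For a white shape, choose $c_1\ge1$, $c_3>0$, and numbers $b_j\ge0$ with $c_2:=\sum_{j\ge0}b_j<\infty$, such that

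$$\sum_{\tau=0}^k|x_\tau|_P^2\le c_1\Big(\sum_{\tau=0}^{k-1}\ell(x_\tau,u_\tau)+|x_k|_P^2\Big) \tag{4}$$

for every trajectory of the plant and every $k\ge0$, and

$$|\Sigma_u^{-1/2}KA_c^jx|\le b_j|x|_P,\qquad |\bar Kx|^2\le c_3|x|_P^2 \tag{5}$$

for all $x$ and $j$. Such constants always exist and do not depend on $T$ (Appendix A.2). If $Q\succ0$, any $c_1\ge1$ with $P\preceq c_1Q$ satisfies (4).

**Theorem 1.** *Let the shape be white, and put $L=c_1+c_2\sqrt{c_1/(2\alpha\eta)}$. The loop (3) is stable for every $T\ge1$ and $\eta>0$ such that*

$$c_3L^2(1-1/L)^T<1.$$

*In particular, $\eta_+(T)=O\big((\log T/T)^2\big)$.*

*Proof sketch.* The shift increases the cost only through the predicted terminal state. In an eigenmode that does not decay, this state must therefore be large. However, the remaining cost plus the remaining squared correction decays geometrically along the horizon. The full proof is in Appendix A.2. ∎

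### 4.2. The sharp threshold

Choose real coordinates in which

$$A=\begin{bmatrix}A_s&0\\0&A_u\end{bmatrix},\qquad B=\begin{bmatrix}B_s\\B_u\end{bmatrix},\qquad \bar K=[\bar K_s\ \ \bar K_u],$$

where $\rho(A_s)\le1$ and all eigenvalues of $A_u\in\mathbb R^{r\times r}$ have modulus greater than one. The plant is *hyperbolic* if $\rho(A_s)<1$, with $\rho(A_s)=0$ for an empty block. For $r\ge1$, let $a$ be the smallest modulus of an eigenvalue of $A_u$. Let $\nu$ be the largest size of a complex Jordan block whose eigenvalue has modulus $a$. Define

$$\mathcal B=[A_u^{-1}B_u\ \cdots\ A_u^{-T}B_u],\qquad C_T=\mathcal B\Sigma_0\mathcal B^\top,$$

$$O_T=\sum_{j=0}^{T-1}(\bar K_uA_u^j)^\top\bar K_uA_u^j,\qquad X=\sum_{j\ge1}(\bar K_uA_u^{-j})^\top\bar K_uA_u^{-j}.$$

The matrix $C_T$ measures how strongly the noise moves the unstable modes, and $O_T$ measures how strongly the cost penalizes them.

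The shapes are *regular* if $\|\Sigma_0\|\le\bar c$ and $C_T\succeq\underline cI$ for fixed $\bar c,\underline c>0$ and all large $T$. Since $(A_u,B_u)$ is controllable, this covers white shapes and every family whose eigenvalues lie in a fixed compact subset of $(0,\infty)$. Put $\bar\eta_T=\infty$ for a white shape and $\bar\eta_T=T^{-3/2}$ for other regular shapes.

The next theorem compares the $(n+mT)$-dimensional loop with the $r\times r$ matrix

$$\mathcal R_T(\eta)=A_u(I+\alpha\eta\,C_TO_T)^{-1}.$$

**Theorem 2.** *Let the shapes be regular and fix $\gamma\in(0,1)$. The following hold for all sufficiently large $T$.*

*(a) Let $\rho(A)>1$. The loop is unstable for every $\eta>0$ with $\rho(\mathcal R_T(\eta))\ge1+\gamma$, and for every $\eta\le c\,T^{2\nu-2}a^{-2T}$.*

*(b) Let the plant also be hyperbolic. The loop is stable for every $\eta<\bar\eta_T$ with $\rho(\mathcal R_T(\eta))\le1-\gamma$, and for every $\eta\in[c'\,T^{2\nu-2}a^{-2T},\bar\eta_T)$. Hence*

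$$\eta_-(T)\asymp T^{2\nu-2}a^{-2T},$$

*and for a white shape $\eta_+(T)$ has the same order.*

*(c) Suppose further that exactly one Jordan block has modulus $a$ and size $\nu$. Its eigenvalue $z_*$ is then real. Write $(A_u-z_*I)^{\nu-1}\Pi=pq^\top$ with real vectors $p,q$, where $\Pi$ is the spectral projector of $z_*$. An exploration $\eta<\bar\eta_T$ is stabilizing if and only if $\eta>\eta_-(T)$, and*

$$\eta_-(T)\sim\frac{a-1}{\alpha\operatorname{eig}_r(C_TO_T)}\sim\frac{a-1}{\alpha}\,(p^\top C_T^{-1}p)(q^\top X^{-1}q)\left(\frac{T^{\nu-1}}{(\nu-1)!\,a^{T+\nu-1}}\right)^2. \tag{6}$$

*In particular, $\eta_-(T)=\eta_+(T)$ for a white shape.*

*(d) If instead $\rho(A)<1$, every $\eta\in(0,\bar\eta_T)$ is stabilizing.*

*Proof sketch.* The vector $x^u+\mathcal BU$ is the unstable part of the predicted terminal state, pulled back to the present. The shift multiplies it by exactly $A_u$, and the update multiplies it approximately by $(I+\alpha\eta C_TO_T)^{-1}$. For a hyperbolic plant, the approximation controls all eigenvalues with $|z|\ge1$ as long as $\eta\le T^{-3/2}$. Theorem 1 covers the remaining range for white shapes. The full proof is in Appendices A.3 and A.4. ∎

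Part (c) applies, for example, whenever a single simple real pole has the smallest modulus among the unstable poles of a hyperbolic plant.

An exponentially small threshold does not make sampling easy. At the variance required by the slowest unstable pole, the faster poles already concentrate the weights. Let $\operatorname{ess}^\star_T$ be the supremum of $\operatorname{ess}(\eta\Sigma_0)$ over all stabilizing $\eta$.

**Corollary 3.** *Let $\rho(A)>1$ and let the shapes be regular. For large $T$,*

$$\operatorname{ess}^\star_T\le c\,T^{-r(\nu-1)}\left(\frac{a^r}{|\det A_u|}\right)^T .$$

*For a hyperbolic plant, the two sides have the same order. Under the assumptions of Theorem 2(c), $s_r\to a-1$ at $\eta=\eta_-(T)$. If moreover $r=1$, then $\operatorname{ess}^\star_T\to\sqrt{2a-1}/a$.*

The proof is in Appendix A.5. For a hyperbolic plant with regular shapes, $\operatorname{ess}^\star_T$ thus stays away from zero exactly when $A_u$ is diagonalizable and all its eigenvalues have the same modulus.

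## 5. Horizon-Free Bounds over All Covariances

The loss in Corollary 3 could be due to stabilization itself or to the shape of the covariance. To separate the two, we now allow every shape and every horizon. Put

$$W=\sum_{j\ge0}A_c^j\bar B\bar B^\top(A_c^j)^\top,\qquad h=\sum_{j\ge0}\|\bar KA_c^j\bar B\|,\qquad s_+=\sqrt{\operatorname{eig}_1(R^{-1}D)}.$$

If $\rho(A)>1$, choose $\varrho\in(1,\rho(A))$ that is not the modulus of an eigenvalue of $A$, and put

$$s_-=(1-1/\varrho)\Big/\max_{|z|=\varrho}\|\bar K(zI-A)^{-1}W^{1/2}\|.$$

**Theorem 4.** *The following hold for every $T\ge1$ and $\Sigma\succeq0$ (proof in Appendix A.6).*

*(a) If $\rho(A)>1$ and $s_1<s_-$, the loop is unstable.*

*(b) If $(1+s_d)^2>1+h^2$, the loop is stable.*

*(c) If $\alpha\Sigma=\operatorname{blkdiag}(0,\dots,0,sD^{-1})$ with $s>s_+$, the loop is stable.*

*Consequently, if $\rho(A)>1$, the supremum of $\operatorname{ess}(\Sigma)$ over all stabilizing $\Sigma\succ0$ lies in $[\varphi(s_+)^m,\varphi(s_-)]\subset(0,1)$.*

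Stabilization alone therefore costs a constant factor in ESS. The covariance in (c) has a different price: it changes only the last input of the plan, so the controller reacts to a disturbance $T-1$ steps late.

## 6. Examples and Numerical Comparison

The first two examples show that the assumptions of Theorem 2 cannot be removed. Both are verified in Appendix A.7.

**Example 5 (a complex pair).** Let $B=I_2$ and

$$A=\begin{bmatrix}0&-5\\5&0\end{bmatrix},\quad P=\begin{bmatrix}23&26\\26&49\end{bmatrix},\quad R=\frac{P}{249},\quad Q=P-\frac{A^\top PA}{250}.$$

Take the white shape with $\Sigma_u=\operatorname{diag}(15,249)$. For all large even $T$, the set of stabilizing $\eta$ is disconnected. Increasing the exploration can thus destabilize the loop at arbitrarily long horizons.

**Example 6 (a triple integrator).** Let $A$ be the upper triangular $3\times3$ Jordan block with eigenvalue one, $B=(0,0,1)^\top$, $Q=\operatorname{diag}(1,0,0)$, $R=1$, and $\Sigma_0=I$. Then $\eta_-(T)\ge cT^{-7}$ for large $T$. A threshold can thus exist when $\rho(A)=1$, and no bound valid for every plant decays exponentially.

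**Comparison with computed thresholds.** Ito et al. (2026, Appendix B) compute thresholds numerically for $Q=I$, $R=\lambda=1$, $\Sigma_0=I$, and $T=10$. The table compares them with the last expression in (6), for diagonal $A$ and all entries of $B$ equal to one. No proof depends on these numbers.

| Poles | Reported threshold | Formula (6) |
|---|---|---|
| 1.1 | $3.8\times10^{-4}$ | $2.39\times10^{-4}$ |
| 1.5 | $2.7\times10^{-5}$ | $2.74\times10^{-5}$ |
| 2 | $3.1\times10^{-7}$ | $3.13\times10^{-7}$ |
| 3 | $2.5\times10^{-10}$ | $2.48\times10^{-10}$ |
| 1.2, 1.5 | $1.5\times10^{-3}$ | $1.55\times10^{-3}$ |
| 1.5, 2 | $3.1\times10^{-4}$ | $3.62\times10^{-4}$ |
| 1.5, 3 | $1.4\times10^{-4}$ | $1.40\times10^{-4}$ |

The relative error is largest for the pole $1.1$, where $a^{-T}\approx0.39$ is not yet small. For the four scalar plants, $\sqrt{2a-1}/a$ equals $0.996$, $0.943$, $0.866$, and $0.745$. These match the reported ESS values in every printed digit.

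## 7. Conclusion

For infinite-sample MPPI with white noise on an unstable hyperbolic LQ problem, the slowest unstable pole determines the order of the exploration threshold at long horizons. If one Jordan block dominates, the threshold is unique and satisfies (6). The faster poles determine the exponential loss of ESS, which other covariances can avoid. We have not determined the exact order for plants with poles on the unit circle, or the behavior of general regular shapes at intermediate $\eta\ge T^{-3/2}$. The results do not cover finitely many samples.

## References

- S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart. Importance sampling: Intrinsic dimension and computational cost. *Statistical Science*, 32(3):405–431, 2017.
- G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel. Model predictive control: For want of a local control Lyapunov function, all is not lost. *IEEE Transactions on Automatic Control*, 50(5):546–558, 2005.
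- L. Grüne and A. Rantzer. On the infinite horizon performance of receding horizon controllers. *IEEE Transactions on Automatic Control*, 53(9):2100–2111, 2008.
- J. Ito, K. Honda, and Y. Wasa. Exploration as feedback in model predictive path integral control. arXiv:2611.19252, 2026.
- V. Komornik. *Exact Controllability and Stabilization: The Multiplier Method*. Masson and Wiley, 1994.
- C. Lei, D. Nešić, and Y. Pu. Finite sample guarantees of MPPI: Suboptimality, sample complexity and closed-loop guarantees. arXiv:2611.22142, 2026.
- D. Liao-McPherson, T. Skibik, J. Leung, I. Kolmanovsky, and M. M. Nicotra. An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization. *IEEE Transactions on Automatic Control*, 67(5):2618–2625, 2022.
- C. Pan, Z. Yi, J. Zhang, Z. Manchester, G. Qu, and G. Shi. Hybrid feedback sampling for sample-efficient model predictive control. arXiv:2608.19443, 2026.
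- G. Williams, P. Drews, B. Goldfain, J. M. Rehg, and E. A. Theodorou. Information-theoretic model predictive control: Theory and applications to autonomous driving. *IEEE Transactions on Robotics*, 34(6):1603–1622, 2018.
- Y. Yan. A hidden path: Stabilising MPPI via warm starts. arXiv:2612.40082, 2026.
- Z. Yi, C. Pan, G. He, G. Qu, and G. Shi. CoVO-MPC: Theoretical analysis of sampling-based MPC and optimal covariance design. In *Learning for Dynamics and Control*, PMLR 242:1122–1135, 2024.
- H.-J. Yoon and H. Kim. Finite-sample closed-loop stability of model predictive path integral control for linear time-invariant systems. arXiv:2607.04006, 2026.

## Appendix A. Proofs

Throughout, $\epsilon=\alpha\eta$. Real quadratic identities and inequalities extend to complex vectors by adding those for the real and imaginary parts.

### A.1. Modes of the closed loop

Let $(x_0,\mu)$ be an eigenvector of $\mathcal A(\Sigma)$ with an eigenvalue $z$ such that $|z|\ge1$. Let $U$ be its updated sequence and $\delta=U-\mu$. Let $x_\tau,u_\tau,v_\tau$ belong to the prediction from $(x_0,U)$, and set $u_T=0$. We call these data a *mode*. By (3), $(x_1,SU)=z(x_0,\mu)$, so

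$$x_1=zx_0,\qquad \delta_\tau=u_\tau-z^{-1}u_{\tau+1},\qquad \delta=-\alpha\Sigma V^\top v. \tag{7}$$

Every mode has $v\ne0$. Otherwise (2) gives $zx_0=A_cx_0$, hence $x_0=0$, and then $U=0$ and $\mu=0$. To prove stability, it therefore suffices to show that a mode would have $v=0$.

### A.2. Proof of Theorem 1

A change of input coordinates lets us assume $\Sigma_u=I$, so that $\delta=-\epsilon V^\top v$.

*The constants exist.* The identity $P=Q+K^\top RK+A_c^\top PA_c$ shows that $\ker P$ is $A_c$-invariant and lies in $\ker K$. With the pseudoinverse $P^\dagger$, (5) therefore holds for the summable sequence $b_j=\|KA_c^j(P^\dagger)^{1/2}\|$ and any $c_3\ge\|\bar K(P^\dagger)^{1/2}\|^2$.

For (4), suppose that $\sum_{j<n}\ell(x_j,u_j)=0$. Then these inputs vanish and $QA^jx_0=0$ for all $j$, so $A^jx_0\to0$ by detectability. By (1), $|x_0|_P\le|A^jx_0|_P\to0$. Comparing the kernels of the two semidefinite forms gives $|x_0|_P^2\le c\sum_{j<n}\ell(x_j,u_j)$ for all trajectories. Now extend a given trajectory beyond time $k$ by $u=-Kx$, which has total cost $|x_k|_P^2$. Summing the last inequality over the starting times $0,\dots,k$ gives (4) with $c_1=\max(1,nc)$.

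*Decay along the horizon.* Consider a mode. For $0\le\tau\le T$, put

$$J_\tau=\sum_{j=\tau}^{T-1}\ell(x_j,u_j)+|x_T|_P^2,\qquad \Delta_\tau=\sum_{j=\tau}^{T-1}|\delta_j|^2,\qquad E_\tau=J_\tau+\frac{\Delta_\tau}{2\epsilon}.$$

By (1), $J_\tau=|x_\tau|_P^2+\sum_{j\ge\tau}|v_j|^2$. Define $w\in\mathbb C^d$ by $w_j=0$ for $j<\tau$ and $w_j=u_j+KA_c^{j-\tau}x_\tau$ for $j\ge\tau$. The sequence $U-w$ follows $U$ before time $\tau$ and the feedback $-Kx$ afterwards. Hence $Vw=(0,\dots,0,v_\tau,\dots,v_{T-1})$, and

$$\epsilon\sum_{j\ge\tau}|v_j|^2=\epsilon\,w^*V^\top v=-w^*\delta .$$

By (7), $2\operatorname{Re}u_j^*\delta_j=|\delta_j|^2+|u_j|^2-|z|^{-2}|u_{j+1}|^2$. Since $|z|\ge1$ and $u_T=0$, summation gives $2\operatorname{Re}\sum_{j\ge\tau}u_j^*\delta_j\ge\Delta_\tau$. Together with (5), this yields

$$E_\tau\le|x_\tau|_P^2+\frac1\epsilon\sum_{j=\tau}^{T-1}b_{j-\tau}\,|x_\tau|_P\,|\delta_j|. \tag{8}$$

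Sum (8) over $\tau\ge k$ and use Young's convolution inequality and (4). As $\sqrt{J_k\Delta_k}\le\sqrt{\epsilon/2}\,E_k$, we obtain

$$\bar E_k:=\sum_{\tau=k}^TE_\tau\le c_1J_k+\frac{c_2}{\epsilon}\sqrt{c_1J_k\Delta_k}\le LE_k .$$

Thus $\bar E_{k+1}=\bar E_k-E_k\le(1-1/L)\bar E_k$, and

$$E_T\le L(1-1/L)^TE_0. \tag{9}$$

*Balance over one time step.* Expanding the quadratic $J(x_0,U-\delta)$ gives

$$J(x_0,\mu)=J(x_0,U)+\tfrac2\epsilon|\delta|^2+|V\delta|^2 .$$

Identity (1) at $(x_T,0)$ gives

$$|z|^2J(x_0,\mu)=J(x_1,SU)=J(x_0,U)-\ell(x_0,u_0)+|\bar Kx_T|^2 .$$

Subtracting, and using $J(x_0,\mu)\ge|x_0|_P^2$ and $E_T=|x_T|_P^2$, we find

$$\ell(x_0,u_0)+(|z|^2-1)|x_0|_P^2+\tfrac2\epsilon|\delta|^2\le c_3E_T. \tag{10}$$

Since $x_1=zx_0$, the sequence $(z^\tau x_0,z^\tau u_0)$ is a trajectory of the plant. Apply (4) to it, divide by $\sum_{\tau<k}|z|^{2\tau}$, and let $k\to\infty$. This gives

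$$|x_0|_P^2\le c_1\big(\ell(x_0,u_0)+(|z|^2-1)|x_0|_P^2\big).$$

By (10), $|x_0|_P^2\le c_1c_3E_T$ and $|\delta|^2\le\epsilon c_3E_T/2$. Inequality (8) at $\tau=0$ then gives $E_0\le c_3LE_T$.

Combined with (9), this shows $E_0\le c_3L^2(1-1/L)^TE_0$. Under the stated condition, $E_0=0$, so $v=0$ and the loop is stable. For large $T$, the condition holds whenever $L\le T/(3\log T)$, which proves the bound on $\eta_+$. ∎

### A.3. Reduction to the unstable modes

Let the shapes be regular and $T$ large. Put $e_T=\|A_u^{-T}\|$, with $e_T=0$ if $r=0$. For $r\ge1$, the Jordan form gives $e_T\asymp T^{\nu-1}a^{-T}$.

The pair $(A_u,\bar K_u)$ is observable, since an unobservable eigenvector would give an unstable eigenvalue of $A_c$. Hence $X\succ0$. If $X_T$ is the sum of the first $T$ terms of $X$, then

$$O_T=(A_u^T)^\top X_TA_u^T,\qquad X_T\to X,\qquad \|O_T^{-1}\|\asymp e_T^2. \tag{11}$$

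We allow complex $\eta$ with $\operatorname{Re}\eta>0$, and put $Y=(\epsilon O_T)^{-1}$ and $Z=(Y+C_T)^{-1}$. The Hermitian part of $Y+C_T$ is at least $\underline cI$, so $\|Z\|\le1/\underline c$. Therefore

$$\mathcal R_T=A_uYZ=A_u(I-C_TZ),\qquad \|\mathcal R_T\|\le c\min\{1,e_T^2/|\eta|\}. \tag{12}$$

**Lemma 7.** *Fix $\varrho>\rho(A_s)$. Put $\omega_T=T^{2n}$ if $\varrho>1$ and $\omega_T=T\varrho^{-T}$ if $\varrho\le1$. There are $c,\theta_0>0$ with the following property. Suppose that $T$ is large, $\operatorname{Re}\eta>0$, and $\theta:=\omega_T(|\eta|+e_T)<\theta_0$. Then the eigenvalues of $\mathcal A(\eta\Sigma_0)$ in $|z|\ge\varrho$ are the zeros there of*

$$f_T(z,\eta)=\det\big(zI-\mathcal R_T(\eta)-\mathcal E(z,\eta)\big),$$

*where $\mathcal E$ is holomorphic in $(z,\eta)$ and $\|\mathcal E\|\le c\theta$. If $r=0$, there are no such eigenvalues.*

*Proof.* Write $x=(x^s,x^u)$ and use the coordinates

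$$\chi=x^u+\mathcal B\mu,\qquad \psi=(x^s,\mu).$$

Adding $\delta$ to $\mu$ adds $\mathcal B\delta$ to $\chi$ and $\iota\delta:=(0,\delta)$ to $\psi$. Direct substitution shows that the map $(x,U)\mapsto(Ax+Bu_0,SU)$ becomes

$$(\chi,\psi)\mapsto(A_u\chi,\mathcal A_s\psi),\qquad \mathcal A_s=\begin{bmatrix}A_s&[B_s\ 0\ \cdots\ 0]\\0&S\end{bmatrix}.$$

*The cost.* The prediction from $(x,\mu)$ satisfies

$$x^u_\tau=A_u^\tau\chi-\sum_{j=\tau}^{T-1}A_u^{\tau-1-j}B_u\mu_j,\qquad x_\tau^s=A_s^\tau x^s+\sum_{j<\tau}A_s^{\tau-1-j}B_s\mu_j.$$

Thus $v(x,\mu)=\mathcal O\chi+H\psi$, where $\mathcal O$ stacks the blocks $\bar K_uA_u^\tau$ and $\mathcal O^\top\mathcal O=O_T$. Only negative powers of $A_u$ occur in $H$, so Young's inequality gives

$$h_T:=\max(1,\|H\|)\le c\Big(1+\sum_{j<T}\|A_s^j\|\Big).$$

Let $g_T=\max\big(1,\sup_{|z|\ge\varrho}\|(zI-\mathcal A_s)^{-1}\|\big)$, and note that $(zI-S)^{-1}=\sum_{j<T}z^{-j-1}S^j$. If $\varrho>1$, then $g_T\le c$ and $h_T\le cT^n$. If $\varrho\le1$, then $\rho(A_s)<1$, so $g_T\le cT\varrho^{-T}$ and $h_T\le c$. In both cases,

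$$\theta':=h_T^2(|\eta|+e_T)\quad\text{satisfies}\quad \theta'\le g_T\theta'\le c\theta .$$

Orthogonal projection onto the range of $\mathcal O$ gives

$$|v|^2=|\chi+F\psi|_{O_T}^2+|\psi|_G^2,\qquad F=O_T^{-1}\mathcal O^\top H,\quad G=H^\top(I-\mathcal OO_T^{-1}\mathcal O^\top)H. \tag{13}$$

Here $\|F\|\le\|O_T^{-1}\|^{1/2}h_T\le ce_Th_T$ and $0\preceq G\preceq h_T^2I$.

*The update.* Put $\tilde{\mathcal B}=\mathcal B+F\iota$ and $y=\epsilon O_T(\chi+F\psi+\tilde{\mathcal B}\delta)$. By (13), the equation for $\delta=U-\mu$ in (3) is equivalent to

$$\begin{bmatrix}I+\epsilon\Sigma_0\iota^\top G\iota&\Sigma_0\tilde{\mathcal B}^\top\\-\tilde{\mathcal B}&Y\end{bmatrix}\begin{bmatrix}\delta\\y\end{bmatrix}=\begin{bmatrix}-\epsilon\Sigma_0\iota^\top G\psi\\\chi+F\psi\end{bmatrix}.$$

Setting $F=0$ and $G=0$ changes the matrix by $O(\theta')$ and the right side by $O(\theta')|\psi|$. The resulting matrix has the inverse

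$$\begin{bmatrix}I-\Sigma_0\mathcal B^\top Z\mathcal B&-\Sigma_0\mathcal B^\top Z\\Z\mathcal B&Z\end{bmatrix},$$

which is uniformly bounded because $\Sigma_0$, $\mathcal B$, and $Z$ are. For small $\theta_0$, the system is therefore uniquely solvable, and

$$\delta=-\Sigma_0\mathcal B^\top Z\chi+O(\theta')\,|(\chi,\psi)| .$$

*The spectrum.* By (12), the closed-loop matrix in the new coordinates is

$$\begin{bmatrix}\mathcal R_T&0\\\mathcal L&\mathcal A_s\end{bmatrix}+\Omega,\qquad \mathcal L=-\mathcal A_s\iota\Sigma_0\mathcal B^\top Z,\qquad \|\mathcal L\|\le c,\quad \|\Omega\|\le c\theta'.$$

For small $\theta_0$ and $|z|\ge\varrho$, the block $zI-\mathcal A_s-\Omega_{22}$ has an inverse of norm at most $2g_T$. Its Schur complement is $zI-\mathcal R_T-\mathcal E$, with

$$\mathcal E=\Omega_{11}+\Omega_{12}(zI-\mathcal A_s-\Omega_{22})^{-1}(\mathcal L+\Omega_{21}).$$

This matrix is holomorphic in $(z,\eta)$ and has norm at most $cg_T\theta'\le c'\theta$. If $r=0$, only the invertible block is present. ∎

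By (12), the zeros in Lemma 7 lie in a fixed disc. On the part of any fixed disc where $|z|\ge\varrho$,

$$|f_T(z,\eta)-\det(zI-\mathcal R_T(\eta))|\le c\theta. \tag{14}$$

### A.4. Proof of Theorem 2

**(a)** Let $\mathcal R_T$ have an eigenvalue $z_0$ with $|z_0|\ge1+\gamma$. By (12), $\eta\le ce_T^2$. Lemma 7 with $\varrho=1+\gamma/2$ therefore applies, and $\theta\to0$ uniformly over such $\eta$.

Consider the circles about $z_0$ with radii $k\gamma/(2r+2)$, $k=1,\dots,r$. Each of the other $r-1$ eigenvalues is closer than $\gamma/(4r+4)$ to at most one of them. On one circle, therefore, $|\det(zI-\mathcal R_T)|\ge(\gamma/(4r+4))^r$. By (14) and Rouché's theorem, $f_T$ has a zero inside this circle. That zero has modulus greater than one, so the loop is unstable.

For the second assertion, it suffices to find $c>0$ such that $\rho(\mathcal R_T(\eta))\ge(1+a)/2$ for all large $T$ and all $\eta\le ce_T^2$. Suppose there is none. Then $\rho(\mathcal R_T(\eta))<(1+a)/2$ along a sequence with $T\to\infty$ and $\eta/e_T^2\to0$. By (11), $\|Y\|\to\infty$. Along a subsequence, $C_T\to C_\infty$ and $Z\to Z_\infty\succeq0$, where $Z_\infty$ is singular.

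We have $Y=\epsilon^{-1}A_u^{-T}X_T^{-1}(A_u^{-T})^\top$. Since $A_u$ commutes with $A_u^{-T}$ and $X_T\to X\succ0$, it follows that $A_uYA_u^\top\preceq cY$. Regularity gives $A_uC_TA_u^\top\preceq cC_T$. Adding and inverting yields $A_u^\top ZA_u\preceq cZ$, and the same holds for $Z_\infty$.

The nonzero subspace $\ker Z_\infty$ is therefore $A_u$-invariant. The limit $A_u(I-C_\infty Z_\infty)$ of $\mathcal R_T$ agrees with $A_u$ on this subspace, so its spectral radius is at least $a$. This contradicts the continuity of the spectral radius.

**(b), (d)** For $\eta\le T^{-3/2}$, apply Lemma 7 with $\varrho=1$. Then $\theta\le T^{-1/2}+Te_T\to0$. If $r=0$, stability follows at once. If $r\ge1$ and $\rho(\mathcal R_T)\le1-\gamma$, then $|\det(zI-\mathcal R_T)|\ge\gamma^r$ for $|z|\ge1$, and (14) excludes zeros of $f_T$ there. By (12), $\rho(\mathcal R_T)\le1/2$ whenever $\eta\ge c'e_T^2$, for a suitable $c'$. For a white shape and large $T$, Theorem 1 gives stability for every $\eta\ge T^{-3/2}$. Together with (a), this proves both parts.

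**(c)** Nonreal Jordan blocks occur in conjugate pairs, so $z_*=\pm a$. Uniqueness of the block implies that $(A_u-z_*I)^{\nu-1}\Pi$ has rank one, and $A_up=z_*p$. The binomial expansion of the Jordan blocks gives

$$A_u^{-T}=\pm\beta_T\big(pq^\top+o(1)\big),\qquad \beta_T=\frac{T^{\nu-1}}{(\nu-1)!\,a^{T+\nu-1}} .$$

Write $\eta=s\eta_T^\circ$, where $\eta_T^\circ=\alpha^{-1}\beta_T^2(p^\top C_T^{-1}p)(q^\top X^{-1}q)\asymp e_T^2$. By (11), locally uniformly in $\operatorname{Re}s>0$,

$$Y=\frac{pp^\top}{s\,p^\top C_T^{-1}p}+o(1). \tag{15}$$

The bound $\|Z\|\le1/\underline c$ also holds when $Y$ is replaced by this leading term. Hence (12) and the Sherman–Morrison formula give

$$\mathcal R_T=\frac{z_*}{1+s}\cdot\frac{pp^\top C_T^{-1}}{p^\top C_T^{-1}p}+o(1), \tag{16}$$

where the second factor is a uniformly bounded projection of rank one.

Choose $\varrho$ with $\max\{\rho(A_s),1/a\}<\varrho<1$. Then $\theta=O(T\varrho^{-T}e_T)\to0$. By (14) and (16),

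$$f_T(z,s\eta_T^\circ)\to z^{r-1}\Big(z-\frac{z_*}{1+s}\Big),$$

uniformly on compact subsets of $\{|z|\ge\varrho,\ \operatorname{Re}s>0\}$.

Take a closed disc $\mathcal D\subset\{\operatorname{Re}s>0\}$ about $a-1$ on which $|z_*/(1+s)-z_*/a|\le(1-\varrho)/4$. For $s\in\mathcal D$, the limit polynomial is bounded away from zero on the set where $|z|\ge\varrho$ and $|z-z_*/a|\ge(1-\varrho)/2$. By Rouché's theorem, for large $T$ the function $f_T$ has exactly one zero $z_T(s)$ in $|z|\ge\varrho$, and this zero is simple. It is thus holomorphic in $s$, and it converges uniformly to $z_*/(1+s)$. For real $s$ it is real, because it is the only eigenvalue of a real matrix in that region.

By Cauchy's estimates, the derivatives also converge on a smaller disc. Hence $|z_T(s)|$ is strictly decreasing on a fixed real interval $\mathcal I$ about $a-1$, and it equals one at a single point $s_T^*\to a-1$. Within $\mathcal I$, the loop is stable exactly when $s>s_T^*$.

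On each compact subset of $(0,\infty)$, (16) gives $\rho(\mathcal R_T)\to a/(1+s)$ uniformly. On such a set, the spectral criteria in (a) and (b) give instability to the left of $\mathcal I$ and stability to its right. The explicit ranges in (a) and (b) cover all sufficiently small $s$, and all sufficiently large $s$ with $\eta<\bar\eta_T$. The stabilizing subset of $(0,\bar\eta_T)$ is therefore $(s_T^*\eta_T^\circ,\bar\eta_T)$.

Finally, (15) at $s=1$ shows that the largest eigenvalue of $YC_T^{-1}=(\alpha\eta_T^\circ C_TO_T)^{-1}$ tends to one. This gives both forms of (6). ∎

### A.5. Proof of Corollary 3

Let $\eta\asymp e_T^2$. Taking $x=0$ in (13) gives $M=\tilde{\mathcal B}^\top O_T\tilde{\mathcal B}+\iota^\top G\iota$. Since $h_T\le cT^n$, we have $\tilde{\mathcal B}\Sigma_0\tilde{\mathcal B}^\top=C_T+o(1)$, and $\epsilon\|G\|$ is exponentially small. By Weyl's inequalities, the $s_i$ with $i>r$ are exponentially small, uniformly in $i$. As $\varphi(s)\ge1-s^2$, their factors in the ESS have a product that tends to one.

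For $i\le r$, (11) gives

$$\epsilon\operatorname{eig}_i(C_TO_T)=\epsilon\,\sigma_i\big(X_T^{1/2}A_u^TC_T^{1/2}\big)^2\asymp e_T^2\sigma_i(A_u^T)^2\ge1 .$$

Weyl's inequalities then give $s_i\sim\epsilon\operatorname{eig}_i(C_TO_T)$. Since $\varphi(s)$ has order $s^{-1/2}$ when $s$ is bounded away from zero,

$$\operatorname{ess}(\eta\Sigma_0)\asymp\prod_{i\le r}\frac1{e_T\sigma_i(A_u^T)}=e_T^{-r}|\det A_u|^{-T}.$$

The ESS is continuous and decreasing in $\eta$, so $\operatorname{ess}_T^\star=\operatorname{ess}(\eta_-\Sigma_0)$. The upper bound now follows from Theorem 2(a), and the matching lower bound from Theorem 2(b). In case (c), formula (6) gives $s_r\to a-1$ at $\eta_-$. For $r=1$, the limit of the ESS is $\varphi(a-1)=\sqrt{2a-1}/a$. ∎

### A.6. Proof of Theorem 4

For a mode, put $v^-=v(x_0,\mu)=v-V\delta$. By (7) and $z(x_0,\mu)=(x_1,SU)$,

$$v^-=(I+\hat S)v,\qquad zv^-=(v_1,\dots,v_{T-1},\bar Kx_T). \tag{17}$$

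**(a)** Suppose $|z|=\varrho$. The terminal state predicted from $(x_0,\mu)$ is $z^{-1}Ax_T$. By (2),

$$x_T-z^{-1}Ax_T=\mathcal C(v-v^-),\qquad \mathcal C=[A_c^{T-1}\bar B\ \cdots\ \bar B],\qquad \mathcal C\mathcal C^\top\preceq W .$$

Hence $z^{-1}\bar Kx_T=-\bar K(zI-A)^{-1}\mathcal C\hat Sv$, and (17) gives

$$|v|\le|v^-|\le\big(1/\varrho+s_1\|\bar K(zI-A)^{-1}W^{1/2}\|\big)|v| .$$

The factor is less than one, so $v=0$. The same argument applies to $t\Sigma$ for each $t\in[0,1]$. Thus no eigenvalue of $\mathcal A(t\Sigma)$ meets the circle $|z|=\varrho$. The matrix $\mathcal A(0)$ is block triangular with diagonal blocks $A$ and $S$, so it has an eigenvalue outside that circle. By continuity, so does $\mathcal A(\Sigma)$.

**(b)** A mode has $x_0=(zI-A_c)^{-1}\bar Bv_0$, so

$$\bar Kx_T=\sum_{j<T}\bar KA_c^j\bar Bv_{T-1-j}+\sum_{j\ge0}z^{-j-1}\bar KA_c^{T+j}\bar Bv_0 .$$

Thus $|\bar Kx_T|\le h|v|$. By (17), $(1+s_d)^2|v|^2\le(1+h^2)|v|^2$, which forces $v=0$.

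**(c)** A mode has $\delta_\tau=0$ for $\tau<T-1$ and $u_{T-1}=\delta_{T-1}=-sD^{-1/2}v_{T-1}$. By (7) and induction, $u_\tau=z^\tau u_0$ for $\tau<T$ and $x_\tau=z^\tau x_0$ for $\tau\le T$. Identity (1) at time $T-1$ then gives

$$|u_{T-1}|_R^2\le|v_{T-1}|^2=s^{-2}|u_{T-1}|_D^2 .$$

Since $s^2R\succ D$, we get $u_{T-1}=0$ and $v_{T-1}=0$. As $v_\tau=z^\tau v_0$, it follows that $v=0$.

For the last claim, (a) shows that a stabilizing covariance has $\operatorname{ess}(\Sigma)\le\varphi(s_1)\le\varphi(s_-)$. The covariance in (c) has $\hat S=\operatorname{blkdiag}(0,\dots,0,sI_m)$, so its ESS is $\varphi(s)^m$. Adding a sufficiently small multiple of the identity, depending on $T$, preserves stability and changes the ESS arbitrarily little. Letting $s\downarrow s_+$ gives the lower bound. ∎

### A.7. Verification of the examples

**Example 5.** Here $Q=\begin{bmatrix}18.1&28.6\\28.6&46.7\end{bmatrix}\succ0$, $D=\frac{250}{249}P$, and $K=\frac{249}{250}A$. Thus $P$ solves the Riccati equation, and it is stabilizing because $A_c=A/250$.

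The limit $C$ of $C_T$ solves $ACA^\top-C=\Sigma_u$, and $X$ solves $A^\top XA-X=K^\top DK$. Substitution shows that

$$C=\begin{bmatrix}10&0\\0&1\end{bmatrix},\qquad X=24.9\begin{bmatrix}1&1\\1&2\end{bmatrix}.$$

For even $T$, (11) gives $O_T=25^TX_T$. If $t=24.9\,\alpha\eta\,25^T$ is held fixed, the eigenvalues of $\mathcal R_T$ converge to the roots of

$$(1+12t+10t^2)z^2+45tz+25 .$$

At $t=6/5$, the roots are nonreal, with squared modulus $25/29.8<1$. At $t=3/2$, the polynomial equals $-1$ at $z=-1$, so it has a root below $-1$. By Theorem 2, for large even $T$ the loop is stable at $t=6/5$, unstable at $t=3/2$, and stable for all large $t$. ∎

**Example 6.** Let $g=\epsilon T^7$ be small, and let $z=1+\xi/T$ with $|\xi|\le1$ and $\operatorname{Re}\xi>0$. Then $|z|>1$. The vector $x=(1,z-1,(z-1)^2)^\top$ satisfies $(zI-A)x=(z-1)^3B$. Hence $(x,z^{-1}SU)$ is an eigenvector of $\mathcal A$ with eigenvalue $z$ whenever

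$$(I-z^{-1}S+\epsilon M)U=-\epsilon Nx,\qquad u_0=(z-1)^3. \tag{18}$$

The first entry of $A^kB$ is $\binom k2$, and $|A^kB|\le c(k+1)^2$. This gives $\|M\|\le cT^6$. For $\tau\le T$, the vector $A^\tau x$ is bounded and its first entry is $1+O(|\xi|)$. Summing the contributions of the stage costs and the terminal cost,

$$(Nx)_j=\binom{T-1-j}{3}+O(|\xi|T^3+T^2),\qquad |Nx|\le cT^{7/2}.$$

The matrix $\mathcal Z=(I-z^{-1}S)^{-1}$ has norm at most $T$. Its first row has the entries $z^{-j}=1+O(|\xi|)$ and norm at most $T^{1/2}$. Since $\|\epsilon M\mathcal Z\|\le cg$, the first equation in (18) has the solution $U=-\epsilon\mathcal Z(I+\epsilon M\mathcal Z)^{-1}Nx$, which is holomorphic in $\xi$. Using $\sum_j\binom{T-1-j}3=\binom T4$, we obtain

$$u_0=-\epsilon T^4\Big(\frac1{24}+O(|\xi|+g+1/T)\Big).$$

Put $\xi=(g/24)^{1/3}\zeta$ with $|\zeta-e^{i\pi/3}|\le1/4$. The second equation in (18) becomes

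$$\zeta^3+1+O(g^{1/3}+1/T)=0.$$

By Rouché's theorem, it has a solution in this disc whenever $g\le g_0$ and $T\ge T_0$, for suitable constants $g_0>0$ and $T_0$. The loop is therefore unstable for all $T\ge T_0$ and $0<\eta\le g_0T^{-7}/\alpha$. ∎
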